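# Iterative Multiuser Detection Beyond the Individually-Optimal Threshold of Random CDMA, and Its High-SNR Optimality Among All Spreading Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeuchi, Tanaka, and Kawabata showed that spatial coupling lifts the belief-propagation (BP) threshold of sparsely-spread code-division multiple-access (CDMA) systems to the individually-optimal (IO) threshold of random spreading. This paper asks how far the threshold can be raised by any linear spreading of uncoded binary symbols over the synchronous Gaussian channel. We construct finite, sparse, spatially-coupled systems with antipodal chips, equal symbol energies, and orthogonal rows. With the rate loss counted, their BP threshold is strictly larger than the IO threshold at every signal-to-noise ratio (SNR) at which the latter is finite. We then bound the mutual information of an arbitrary spreading matrix. The bound shows that, as the SNR tends to infinity, the construction is optimal among all matrices and all receivers to every order in 1/ln SNR. If $\beta_{\rm G}$ is the load permitted by the Gaussian-input capacity, the IO threshold falls short of it by about $1/(4\beta_{\rm G}\ln2)$. Both the new threshold and the best possible one fall short by about $1/(12\beta_{\rm G}^3\ln 2)$.

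**Index Terms.** CDMA, sparse spreading, spatial coupling, threshold saturation, belief propagation, Welch-bound-equality sequences, density evolution, converse bounds.

## I. Introduction

In an overloaded code-division multiple-access (CDMA) system there are more data symbols than chips. Multiuser detection can remove almost all of the resulting interference up to a critical system load, and this threshold depends on both the receiver and the spreading sequences.

For independent random chips, Tanaka [2] described the individually-optimal (IO) receiver by the global minimizer of a scalar free energy. Proofs of his prediction for Gaussian chips appeared in [3], [4]. The minimizer jumps to an interference-limited branch at a load $\beta_{\rm IO}$, the IO threshold. Receivers based on belief propagation (BP) [5], [6] are far cheaper, but they fail at a smaller load.

Takeuchi, Tanaka, and Kawabata [1] closed this gap by spatial coupling [7]; see also [8]. Their main theorem states that the BP threshold of coupled sparse CDMA is at least $\beta_{\rm IO}$. It holds in a limit of infinite row weight, coupling width, and chain length, with zero load in an initialization phase. General saturation theorems are given in [9]–[11]. By Yedla et al. [10, Theorem 2], the recursion in [1] cannot pass $\beta_{\rm IO}$ on long chains.

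The IO threshold is a property of random spreading, however, and not of the channel. For Gaussian inputs the best sequences meet the Welch bound with equality (WBE), which means that the spreading matrix has orthogonal rows of equal norm [12]. Replica calculations predict that WBE sequences also help binary inputs [13] and are the best orthogonally invariant choice [14]. Wen and Wong [15] studied coupled row-orthogonal blocks by the replica method and observed gains numerically. Takeuchi [16] proved state evolution for coupled orthogonally invariant blocks, related it to a replica potential, and obtained optimality in the noiseless limit. These works concern dense random ensembles and leave open whether a structured matrix could do better. Earlier capacity bounds for binary signatures can be found in [17].

The aim of this paper is to locate the best threshold over all spreading matrices, for uncoded binary symbols, and to reach it by iterative detection. We prove two results.

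1. Whenever $\beta_{\rm IO}<\infty$, a class of finite, deterministic, sparse systems has a BP threshold $\beta_{\rm BP}^\perp>\beta_{\rm IO}$, with the initialization included in the load (Theorem 3).
2. Let $\beta_{\rm opt}$ be the threshold when all real spreading matrices, power allocations, and receivers are allowed. As the signal-to-noise ratio (SNR) $\rho$ tends to infinity, $\beta_{\rm opt}-\beta^\perp_{\rm BP}=O((\ln\rho)^{-n})$ for every $n$. In contrast, $\beta_{\rm opt}-\beta_{\rm IO}$ has exact order $1/\ln\rho$ (Theorem 5).

The second result rests on an inequality that needs no randomness or incoherence of the matrix (Theorem 4). We do not prove that $\beta_{\rm opt}$ equals $\beta_{\rm BP}^\perp$. Our receiver runs on a graph with hidden variables, so it differs from the chip-level receivers of [1].

Several tools come from earlier work. Cascades of rotations and delays are standard in paraunitary filter banks [20]. The divergence-free estimator is that of orthogonal and vector approximate message passing [18], [19]. Integrating a potential along a monotone profile is the method of [9]–[11], and our addition is a dyadic coupling that forces the profile to be smooth. The converse is guided by expectation consistency [21] and its diagrammatic expansions [22], and it uses graph sums of matrices in the sense of [23].

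Section II defines the systems, Section III the receiver, and Section IV states the main results. Sections V and VI prove saturation and the converse inequality, and can be read independently of each other. Section VII gives a numerical example, and Section VIII concludes.

### A. Notation

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $Q$ for the Gaussian tail function. For a power of two $r$, the orthogonal Hadamard matrix $\boldsymbol H_r$ has entries $r^{-1/2}(-1)^{e\cdot k}$, where $e$ and $k$ are read as binary vectors.

Let $b$ be uniform on $\{\pm1\}$ and $Z\sim\mathcal N(0,1)$. The mutual information and the minimum mean-squared error of the channel $\sqrt s\,b+Z$ are denoted by $C(s)$ and $\xi(s)$. One has $C'=\xi/2$ [24], and $-\xi'$ is the mean square of the posterior variance [25]. Together with a Gaussian change of measure, this gives
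$$
\xi^2\le-\xi'\le\xi,\qquad \xi(s)=e^{-s/2}\,\mathbb E[\operatorname{sech}(\sqrt sZ)],\qquad \ln2-C(s)\le e^{-s/2}. \tag{1}
$$
The function $\xi$ is analytic on $(0,\infty)$. By (1), the function
$$P(s)=1/\xi(s)-s$$
is non-decreasing, with $P(0)=1$.

## II. System Model

### A. CDMA Systems and Their Thresholds

A *system* consists of a receiver and a real $N\times K$ matrix $\boldsymbol S$ with $\operatorname{tr}\boldsymbol S^{\rm T}\boldsymbol S\le K$. The receiver observes
$$
\boldsymbol y=\boldsymbol S\boldsymbol b+\boldsymbol w,\qquad \boldsymbol w\sim\mathcal N(\boldsymbol 0,\sigma^2\boldsymbol I), \tag{2}
$$
where $\boldsymbol b$ is uniform on $\{\pm1\}^K$. The load is $K/N$, the SNR is $\rho=1/\sigma^2$, and the bit error rate (BER) is averaged over the symbols.

For $0<s\le\rho$ put $\eta=\sigma^2s$. Tanaka's free energy and its stationarity condition are
$$
F(s)=\beta C(s)+\tfrac12(\eta-1-\ln\eta),\qquad \frac1s=\sigma^2+\beta\xi(s). \tag{3}
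$$
Let $s_{\rm IO}(\beta)$ be the largest global minimizer and $s_{\max}(\beta)$ the largest stationary point. Both are non-increasing in $\beta$, because $C$ is increasing and $\xi$ is positive. As in [1], $\beta_{\rm IO}$ is the supremum of those $\beta_{\rm th}$ for which $s_{\rm IO}=s_{\max}$ on $(0,\beta_{\rm th})$.

The main theorem of [1] says that coupled BP attains the signal-to-interference ratio (SIR) $s_{\max}(\beta)$ for $\beta<\beta_{\rm IO}$. We measure every class of systems against this same target.

**Definition 1.** The *threshold* of a class of systems is the supremum of those $\beta_{\rm th}$ with the following property. For all $0<\beta<\beta_{\rm th}$ and $\epsilon>0$, the class contains a system with load at least $\beta$ and BER at most $Q(\sqrt{s_{\max}(\beta)})+\epsilon$. The threshold of the class of all systems is denoted by $\beta_{\rm opt}$.

### B. Spatially-Coupled Butterfly Systems

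Fix $\beta>1$, a number of stages $d\ge1$, the coupling width $W=2^d-1$, a length $L>W$, and a power of two $r\ge\beta$. Positions $l$ are taken modulo $L$. Put $\beta_l=1$ for $0\le l<W$, put $\beta_l=\beta$ for $W\le l<L$, and let $r_l=\lfloor r/\beta_l\rfloor$.

Each position holds $K_0$ symbols, where $K_0$ is a multiple of $r$. The symbols pass through a graph in which every edge carries a real number.

1. A *symbol node* multiplies $r$ symbols of one position by $\boldsymbol H_r$. It emits $r$ edges of level $0$.
2. In stage $j=1,\dots,d$, the edges of level $j-1$ at position $l$ are paired. Each pair enters a *splitter*, which applies $\boldsymbol H_2$. The first output stays at position $l$, and the second moves to $l+2^{j-1}$.
3. At each position, every output that stayed is paired with one that arrived. The pair enters a *merger*, which applies $\boldsymbol H_2$ and emits two edges of level $j$.
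4. A *chip node* takes $r$ edges of level $d$ at position $l$ and multiplies them by $\boldsymbol A_l$, producing $r_l$ chips. Here $\boldsymbol A_l$ consists of the first $r_l$ rows of $\sqrt{r/r_l}\,\boldsymbol H_r$.

The groupings are arbitrary, except that the girth must exceed $(8d+4)(i+1)$ if the receiver performs $i$ iterations.

Such graphs exist. Start from any graph of this type, with edge set $E$. Take its cover with fiber $\{0,1\}^E$, in which crossing the edge $e$ flips coordinate $e$. A cycle of the cover projects to a closed non-backtracking walk that uses every edge an even number of times. The girth therefore at least doubles, and the step can be repeated.

The map from the symbols to level $d$ is orthogonal, so $\boldsymbol S$ has orthogonal rows. By the girth condition, at most one directed path joins a symbol node to a chip node. Hence every row has weight $r^2(W+1)^2$, and the non-zero entries in the rows of position $l$ are $\pm1/\{(W+1)\sqrt{rr_l}\}$. Each symbol reaches $r(W+1)^2$ chip nodes, so every column has unit norm. The load is at least
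$$
\frac{L}{W+(L-W)/\beta}. \tag{4}
$$

## III. Iterative Receiver

The receiver is BP with Gaussian messages. Every edge has a forward estimate $x$ and a backward estimate $u$ of its value. On level $j$ at position $l$, these are assigned deterministic precisions (inverse variances) $p_l^j$ and $q_l^j$. Initially all estimates are zero, $p_l^0=1$, and $q_l^j=0$. Define
$$
m(a_1,a_2;c)=\frac{(a_2+c)a_1+(a_1+c)a_2}{a_1+a_2+2c},\qquad \varphi_\beta(p)=\frac1{\sigma^2+(\beta-1)/p}. \tag{5}
$$
One iteration updates the precisions in the following order:
$$
\begin{aligned}
p_l^j&\leftarrow m(p_l^{j-1},p^{j-1}_{l-2^{j-1}};q_l^j), && j=1,\dots,d,\\
q_l^d&\leftarrow\varphi_{\beta_l}(p_l^d),\\
q_l^{j-1}&\leftarrow m(q_l^j,q^j_{l+2^{j-1}};p_l^{j-1}), && j=d,\dots,1,\\
p_l^0&\leftarrow P(q_l^0).
\end{aligned} \tag{6}
$$
The estimates are updated in the same four steps.

*Forward sweep.* A splitter applies $\boldsymbol H_2$ to its forward estimates. A merger receives estimates $\boldsymbol x=(x_1,x_2)$ and holds the latest backward estimates $u_1,u_2$ of its outputs. Let $(a_1,a_2;c)$ be the arguments in the first line of (6), and put $\tilde{\boldsymbol x}=\boldsymbol H_2\boldsymbol x$. The merger sends
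$$
\tilde x_1+\lambda(u_2-\tilde x_2)\quad\text{and}\quad \tilde x_2+\lambda(u_1-\tilde x_1),\qquad \lambda=\frac{c(a_2-a_1)}{2a_1a_2+c(a_1+a_2)}. \tag{7}
$$

*Chip nodes.* A node with received chips $\boldsymbol y$ returns $\boldsymbol u=\boldsymbol x+\boldsymbol A_l^{\rm T}(\boldsymbol y-\boldsymbol A_l\boldsymbol x)$.

*Backward sweep.* A merger applies $\boldsymbol H_2$ to its backward estimates. A splitter applies (7) with the two directions interchanged and with the arguments in the third line of (6).

*Symbol nodes.* The decisions are the signs of $\boldsymbol H_r^{\rm T}\boldsymbol u$. With $s=q_l^0$, define
$$
g(v)=\frac{\tanh(sv)-s\xi(s)v}{1-s\xi(s)}. \tag{8}
$$
The estimate sent on edge $e$ is the $e$th entry of $\boldsymbol H_r\,g(\boldsymbol H_r^{\rm T}\boldsymbol u^{(e)})$. Here $g$ acts entrywise, and $\boldsymbol u^{(e)}$ is $\boldsymbol u$ with its $e$th entry set to zero.

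An iteration costs $O(r+d)$ operations per symbol. A matrix from Section II-B together with this receiver is called a *butterfly system*. The threshold of this class is denoted by $\beta_{\rm BP}^\perp$.

## IV. Main Results

### A. Density Evolution Analysis

Let $\mathrm{sir}_l^{(i)}$ be the value of $q_l^0$ after $i$ iterations of (6).

**Theorem 1.** Fix $\sigma,\beta,d,L$, and $i\ge1$. As $r\to\infty$, the error probability of every symbol at position $l$ after $i$ iterations tends to $Q\big((\mathrm{sir}_l^{(i)})^{1/2}\big)$. The convergence is uniform over all graphs that satisfy the girth condition.

*Proof:* See Appendix A. ∎

### B. Threshold Analysis

For $\beta>1$ and $0<s\le\rho$, define
$$
F_\perp(s)=\beta C(s)-\frac12\ln\eta-\frac{\beta-1}2\ln\frac{\beta-\eta}{\beta-1}. \tag{9}
$$
This is a form of the replica free energy for random WBE sequences [13], [14]. We use it only as a function of one variable. Its derivative is
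$$
F_\perp'(s)=\frac\beta2\{\xi(s)-\chi(s)\},\qquad \chi(s)=\frac{1-\eta}{s(\beta-\eta)}. \tag{10}
$$
The relation $s=\varphi_\beta(p)$ is equivalent to $\chi(s)=1/(p+s)$. The stationary points are therefore the solutions of $s=\varphi_\beta(P(s))$. They lie in $[\varphi_\beta(1),\rho)$, and by analyticity there are finitely many. Since $F_\perp(0+)=\infty$ and $F_\perp'(\rho)>0$, every global minimizer is stationary. Let $s_\perp(\beta)$ be the smallest global minimizer.

**Theorem 2.** For every $\sigma>0$ and $\beta>1$ there is a $d_0$ such that, for all $d\ge d_0$, all $L>W$, and all $l$,
$$\lim_{i\to\infty}\mathrm{sir}_l^{(i)}\ge s_\perp(\beta).$$

*Proof:* See Section V. ∎

**Theorem 3.** Fix $\sigma>0$.

(a) If $\beta_0>1$ and $0<s<s_\perp(\beta_0)$, there is a butterfly system of load larger than $\beta_0$ in which every symbol has error probability less than $Q(\sqrt s)$.

(b) The same conclusion holds for every $\beta_0>0$ with $s=s_{\rm IO}(\beta_0)$.

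(c) If $\beta_{\rm IO}<\infty$, then $\beta^\perp_{\rm BP}>\beta_{\rm IO}$.

*Proof:* (a) At $\beta_0$, the minimum of $F_\perp$ over $(0,s]$ exceeds its global minimum. Since $F_\perp$ is continuous in $\beta$ uniformly on $(0,\rho]$, we have $s_\perp(\beta)>s$ for some $\beta>\beta_0$. Choose $d$ by Theorem 2, and then $L$ so that (4) exceeds $\beta_0$. Next choose $i$ so that all SIRs exceed $s$, and finally choose $r$ by Theorem 1.

(b) For $\beta>1$, the difference
$$
F_\perp-F=\frac12\left\{1-\eta-(\beta-1)\ln\Big(1+\frac{1-\eta}{\beta-1}\Big)\right\} \tag{11}
$$
is non-negative and has a negative derivative for $\eta<1$. Thus $F_\perp(s)>F_\perp(s_{\rm IO})$ for $s<s_{\rm IO}$, and $F'_\perp(s_{\rm IO})<0$. It follows that $s_\perp>s_{\rm IO}$, so (a) applies when $\beta_0>1$. For $\beta_0\le1$, apply (a) at a load close to one, using $s_\perp(\beta)\ge\varphi_\beta(1)\to\rho>s_{\rm IO}(\beta_0)$ as $\beta\downarrow1$.

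(c) The equation in (3) has a unique solution for $\beta<\sigma^4$, so $\beta_{\rm IO}>0$. Loads below $\beta_{\rm IO}$ are covered by (b). As $\beta\uparrow\beta_{\rm IO}$, the minimizers $s_{\max}(\beta)$ decrease to a global minimizer at $\beta_{\rm IO}$ that is at least $s_{\max}(\beta_{\rm IO})$. Hence $s_{\rm IO}=s_{\max}$ at $\beta_{\rm IO}$ as well. The system given by (b) at this point has some load $\beta_1>\beta_{\rm IO}$. It meets the target on all of $[\beta_{\rm IO},\beta_1]$, because $s_{\max}$ is non-increasing. ∎

We turn to the converse. For $\delta\ge0$ put
$$
\Gamma(\delta)=\max_{s\ge0}\left\{C(s)-\frac12\ln\Big(1+\frac s{1+\delta}\Big)\right\}. \tag{12}
$$

**Theorem 4.** For every $n$ there is a constant $c_n$, depending only on $n$, such that
$$
I(\boldsymbol b;\boldsymbol y)\le\frac12\ln\det\Big(\boldsymbol I+\frac{\rho\,\boldsymbol S^{\rm T}\boldsymbol S}{1+\delta}\Big)+K\{\Gamma(\delta)+c_n\delta^n\} \tag{13}
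$$
for all $N$ and $K$, all real $N\times K$ matrices $\boldsymbol S$, all $\rho>0$, and all $\delta\in[0,1]$.

*Proof:* See Section VI. ∎

To connect (13) with (9), let $s$ be a stationary point of $F_\perp$ and put $1+\delta=P(s)$. Since $P$ is non-decreasing, this $s$ attains the maximum in (12). Substituting $1+\delta=(\beta-1)s/(1-\eta)$ gives
$$
F_\perp(s)=\frac12\ln\Big(1+\frac{\beta\rho}{1+\delta}\Big)+\beta\,\Gamma(\delta). \tag{14}
$$
Now apply Jensen's inequality to the $N$ eigenvalues of $\boldsymbol S\boldsymbol S^{\rm T}$ in (13). If $\delta\le1$, every system of load at least $\beta$ satisfies
$$
\frac\beta K\,I(\boldsymbol b;\boldsymbol y)\le F_\perp(s)+\beta c_n\delta^n. \tag{15}
$$

For $\rho>2\ln 2$, let $\beta_{\rm G}$ be the positive solution of $\beta\ln2=\frac12\ln(1+\beta\rho)$. At this load the data rate equals the Gaussian-input capacity. It satisfies $\beta_{\rm G}\sim\frac12\log_2\rho$ as $\rho\to\infty$.

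**Theorem 5.** As $\rho\to\infty$,
$$
0\le\beta_{\rm opt}-\beta_{\rm BP}^\perp=O(\beta_{\rm G}^{-n})\quad\text{for every }n. \tag{16}
$$
Furthermore,
$$
\beta_{\rm BP}^\perp=\beta_{\rm G}-\frac{1}{12\beta_{\rm G}^3\ln2}+O(\beta_{\rm G}^{-4}),\qquad
\beta_{\rm IO}=\beta_{\rm G}-\frac1{4\beta_{\rm G}\ln2}+O(\beta_{\rm G}^{-2}). \tag{17}
$$

*Proof:* See Appendix B. ∎

## V. Threshold Saturation by Dyadic Coupling

The function $m$ is a weighted mean of $a_1$ and $a_2$. It is homogeneous of degree one and satisfies
$$
\frac1{m(a_1,a_2;c)+c}=\frac12\Big(\frac1{a_1+c}+\frac1{a_2+c}\Big),\qquad \frac{\partial m}{\partial c}=\frac{(a_1-a_2)^2}{(a_1+a_2+2c)^2}. \tag{18}
$$
All updates in (6) are therefore monotone. The iteration starts from the smallest state and is bounded, so it increases to a limit. Throughout this section, $s_*=s_\perp(\beta)$ and $p_*=P(s_*)$.

### A. A Comparison System on the Line

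Run (6) on functions $p^j(x)$ and $q^j(x)$ of a real position $x$, with load $\beta$ everywhere and with $q^j=0$ initially. Replace the last line of (6), and the initial condition on $p^0$, by the following rule: $p^0$ is the linear interpolation of the values $P(q^0(l))$ at integers $l\ge0$ and $p_*$ at integers $l<0$.

By induction, all these functions are non-increasing in $x$ and non-decreasing in time. They satisfy $1\le p^j\le p_*$ and $0\le q^j\le s_*$. Each of them also satisfies
$$f(x)\le e^{p_*|x-x'|}f(x').$$
Indeed, this holds for $p^0$, which is at least one and has slope at most $p_*$ in absolute value. It is preserved by $m$, by homogeneity, and by $\varphi_\beta$, because $\varphi_\beta(\theta p)\le\theta\varphi_\beta(p)$ for $\theta\ge1$.

**Lemma 1.** At every step, $p_l^j\ge p^j(l)$ for integers $l\ge2^j-1$, and $q^j_l\ge q^j(l)$ for integers $l\ge0$.

*Proof:* Since $\varphi_1=\rho$, every backward sweep of (6) gives $q_l^j=\rho$ for $0\le l<2^j-1$, by downward induction on $j$. Every other quantity in the statement is updated from quantities that are also covered by the statement. The claim follows by induction, using monotonicity and $\varphi_{\beta_l}\ge\varphi_\beta$. ∎

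From now on, $p^j(x)$ and $q^j(x)$ denote the limits in time. They are monotone Lipschitz functions that solve the update equations. Since $m(a,a;c)=a$, their limits as $x\to\pm\infty$ do not depend on $j$. The limits are $(p_*,s_*)$ on the left and $(P(s_\infty),s_\infty)$ on the right, where $s_\infty\le s_*$ is a stationary point of $F_\perp$. By Lemma 1, it suffices to show that $s_\infty=s_*$ for large $d$.

### B. Smoothness of the Profile

The backward update at a position depends on the forward precision at that same position. A wide window alone therefore does not obviously exclude jumps in $q^0$. The dyadic stages do exclude them.

**Lemma 2.** Let $\omega_j=\sup_x\{q^j(x)-q^j(x+2^j)\}$ and $\kappa=1/(2+\rho)$. Then $\omega_0\le\rho(1-\kappa)^d$.

*Proof:* Let $a_1\ge a_2\ge a_3$ be the values of $q^j$ at $x$, $x+2^{j-1}$, and $x+2^j$. In a backward update we have $c\ge1$, so both weights of the mean (5) are at least $\kappa$. Hence
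$$
q^{j-1}(x)\le a_1-\kappa(a_1-a_2),\qquad q^{j-1}(x+2^{j-1})\ge a_3+\kappa(a_2-a_3).
$$
Subtraction gives $\omega_{j-1}\le(1-\kappa)\omega_j$. Finally, $\omega_d\le\rho$. ∎

### C. Proof of Theorem 2

We first show that the integral
$$
A_j=-\int_{\mathbb R}\frac{(q^j)'}{p^j+q^j}\,dx
$$
does not depend on $j$. By (18) and a shift of the integration variable,
$$
\int\frac{(p^{j-1})'}{p^{j-1}+q^{j-1}}dx+\int\frac{(q^j)'}{p^j+q^j}dx
=\frac12\sum_{h\in\{0,2^{j-1}\}}\int\frac{d}{dx}\ln\{p^{j-1}(x)+q^j(x+h)\}\,dx.
$$
The right side depends only on the limits at $\pm\infty$, so it equals $\int\{\ln(p^{j-1}+q^{j-1})\}'dx$. Cancelling the first integral gives $A_j=A_{j-1}$.

On level $d$ we have $1/(p^d+q^d)=\chi(q^d)$, so $A_d=\int_{s_\infty}^{s_*}\chi(s)\,ds$. On level $0$, put $l=\lceil x\rceil$. Then $p^0(x)\ge P(q^0(l))$ and $q^0(x)\ge q^0(l)$. Since $|\xi'|\le1$,
$$
\frac1{p^0(x)+q^0(x)}\le\xi(q^0(l))\le\xi(q^0(x))+\omega_0.
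$$
Thus $A_0\le\int_{s_\infty}^{s_*}\xi(s)\,ds+\rho\omega_0$. By (10) and Lemma 2,
$$
F_\perp(s_\infty)-F_\perp(s_*)\le\tfrac12\beta\rho^2(1-\kappa)^d.
$$
There are finitely many stationary points below $s_*$, and each has strictly larger free energy than $s_*$. Hence $s_\infty=s_*$ for all large $d$. ∎

## VI. Mutual Information of Arbitrary Spreading Matrices

The proof of Theorem 4 cannot rely on a convergent expansion of the mutual information, since the SNR is unrestricted. We instead bound it from above by a polynomial and estimate that polynomial uniformly in the dimension.

### A. Whitening

Let $\boldsymbol X=\sqrt{1+\delta}\,\boldsymbol b$, and let $\boldsymbol Z$ be standard Gaussian in $\mathbb R^K$. For a symmetric matrix with $\boldsymbol 0\preceq\boldsymbol T\prec\boldsymbol I$, put
$$
\boldsymbol Y=\boldsymbol T^{1/2}\boldsymbol X+(\boldsymbol I-\boldsymbol T)^{1/2}\boldsymbol Z,\qquad \Phi(\boldsymbol T)=I(\boldsymbol X;\boldsymbol Y)+\tfrac12\ln\det(\boldsymbol I-\boldsymbol T).
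$$
This channel is equivalent to (2) when $\boldsymbol T(\boldsymbol I-\boldsymbol T)^{-1}=\rho\boldsymbol S^{\rm T}\boldsymbol S/(1+\delta)$. Write $\Phi_1(t)$ for the case $K=1$, so that $\Gamma(\delta)=\max_t\Phi_1(t)$. Theorem 4 is then the statement
$$\Phi(\boldsymbol T)\le K\{\Gamma(\delta)+c_n\delta^n\}.$$

Let $D(\boldsymbol T)$ be the relative entropy of $\boldsymbol Y$ with respect to $\mathcal N(\boldsymbol 0,\boldsymbol I)$. Let $\boldsymbol\phi$ be the gradient of the logarithm of the density ratio, and put $J(\boldsymbol T)=\mathbb E\|\boldsymbol\phi(\boldsymbol Y)\|^2$. Computing the entropy of $\boldsymbol Y$ and using de Bruijn's identity [26], we obtain
$$
\Phi(\boldsymbol T)=\frac\delta2\operatorname{tr}\boldsymbol T-D(\boldsymbol T),\qquad D(\boldsymbol T)=\int_0^1J(\theta\boldsymbol T)\frac{d\theta}{2\theta}. \tag{19}
$$
The case $\delta=0$ follows from $D\ge0$. Since $\Phi\le K\ln2+\frac12\ln\det(\boldsymbol I-\boldsymbol T)$, the function $\Phi$ attains its maximum, and it suffices to treat small $\delta>0$.

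**Lemma 3.** At a maximizer of $\Phi$, all diagonal entries satisfy $T_{kk}\le c_0\delta^{1/4}$, where $c_0\ge1$ is an absolute constant.

*Proof:* Run the Ornstein–Uhlenbeck flow on $\boldsymbol Y$ for time $\tau$ in the direction of a unit vector $\boldsymbol a$. Up to a rotation of the output, this replaces $\boldsymbol T$ by $\boldsymbol T-(1-e^{-2\tau})\boldsymbol T^{1/2}\boldsymbol a\boldsymbol a^{\rm T}\boldsymbol T^{1/2}$. At $\tau=0$ the derivative of $D$ is $-\mathbb E(\boldsymbol a^{\rm T}\boldsymbol\phi)^2$. Maximality therefore gives
$$\mathbb E(\boldsymbol a^{\rm T}\boldsymbol\phi)^2\le\delta\,\boldsymbol a^{\rm T}\boldsymbol T\boldsymbol a\le\delta.$$

If $T_{kk}>0$, let $\boldsymbol a$ be the normalized $k$th column of $\boldsymbol T^{1/2}$, and put $\zeta=\boldsymbol a^{\rm T}\boldsymbol Y$. Its variance lies in $[1,1+\delta]$, its sixth moment is bounded by an absolute constant, and its fourth cumulant is at most $-2T_{kk}^2$. Integration by parts gives
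$$
\mathbb E[(\boldsymbol a^{\rm T}\boldsymbol\phi)(\zeta^3-3\zeta)]=\mathbb E[\zeta^4-6\zeta^2+3]\le-2T_{kk}^2+3\delta^2.
$$
The left side is $O(\sqrt\delta)$ by the Cauchy–Schwarz inequality. ∎

### B. A Polynomial Bound

For a multigraph $G$ with $e(G)$ edges, loops allowed, let $w_G(\boldsymbol T)$ be the sum of $\prod_{\{\mu,\nu\}\in E(G)}T_{k_\mu k_\nu}$ over all labelings $k$ of the vertices by $1,\dots,K$. We call $G$ *even* if it is connected and all its degrees are positive and even.

**Lemma 4.** The function $D$ is smooth in $(\boldsymbol T,\delta)$ up to the boundary of the cone $\boldsymbol T\succeq\boldsymbol 0$. For every $n$ there is a polynomial $D_n$ with the following properties.

(a) $D(\boldsymbol T)\ge D_n(\boldsymbol T)$ whenever $\boldsymbol 0\preceq\boldsymbol T\prec\boldsymbol I$.

(b) For fixed $K$, $D-D_n=O(\|\boldsymbol T\|^{n+1})$ as $\boldsymbol T\to\boldsymbol 0$.

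(c) $D_n$ is a finite linear combination of terms $\delta^iw_G(\boldsymbol T)$, with coefficients independent of $K$. In each term $G$ is even and has at most $i$ vertices of degree two.

Moreover, for $\delta=0$ and fixed $K$,
$$
D(\boldsymbol T)=\frac1{12}\sum_{j,k}T_{jk}^4+O(\|\boldsymbol T\|^5). \tag{20}
$$

*Proof:* Put $\boldsymbol U=\boldsymbol T^{1/2}\boldsymbol Y$ and $\boldsymbol V=(\boldsymbol I-\boldsymbol T)^{-1}$. The logarithm of the density ratio is
$$
\begin{aligned}
\Lambda(\boldsymbol U,\boldsymbol T)&=\tfrac12\ln\det\boldsymbol V-\tfrac12\boldsymbol U^{\rm T}\boldsymbol V\boldsymbol U+\ln\mathbb E'\exp\big(\boldsymbol X'^{\rm T}\boldsymbol V\boldsymbol U-\tfrac12\boldsymbol X'^{\rm T}\boldsymbol T\boldsymbol V\boldsymbol X'\big)\\
&=\ln\mathbb E'\exp\big(\tilde{\boldsymbol X}^{\rm T}\boldsymbol U-\tfrac12\tilde{\boldsymbol X}^{\rm T}\boldsymbol T\tilde{\boldsymbol X}\big).
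\end{aligned}
$$
Here $\mathbb E'$ averages over independent copies $\boldsymbol X',\boldsymbol Z'$, and $\tilde{\boldsymbol X}=\boldsymbol X'+\sqrt{-1}\,\boldsymbol Z'$. The two forms agree by integrating out $\boldsymbol Z'$.

By the first form, $\Lambda$ is smooth, and its derivatives grow polynomially in $\boldsymbol U$, locally uniformly in $(\boldsymbol T,\delta)$. Given $\boldsymbol X$, the vector $\boldsymbol U$ has law $\mathcal N(\boldsymbol T\boldsymbol X,\boldsymbol T-\boldsymbol T^2)$. Derivatives of a Gaussian expectation with respect to the mean and covariance are expectations of derivatives of the integrand. This proves the smoothness of $D=\mathbb E\Lambda$.

Let $\Lambda_n$ be the Taylor polynomial of $\Lambda$ of degree $n$ in $(\boldsymbol U,\boldsymbol T)$. With $\nabla$ acting on $\boldsymbol U$, put $\boldsymbol\phi_n=\boldsymbol T^{1/2}\nabla\Lambda_n$ and
$$
J_n=\mathbb E\big[2\boldsymbol U^{\rm T}\nabla\Lambda_n-2\operatorname{tr}(\boldsymbol T\nabla^2\Lambda_n)-(\nabla\Lambda_n)^{\rm T}\boldsymbol T\nabla\Lambda_n\big]. \tag{21}
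$$
Integration by parts gives $J-J_n=\mathbb E\|\boldsymbol\phi-\boldsymbol\phi_n\|^2$. This is non-negative, and it is $O(\|\boldsymbol T\|^{n+1})$ by Taylor's formula. Define $D_n$ by putting $J_n$ in place of $J$ in (19). Then (a) and (b) hold.

For (c), note that the coordinates of $\tilde{\boldsymbol X}$ are independent. Their odd cumulants vanish, their second cumulant is $\delta$, and their higher cumulants are those of $X_k$, which are polynomials in $\delta$. The formula for cumulants of products [27] expands the second form of $\Lambda$ over connected multigraphs with legs. Edges carry entries of $\boldsymbol T$, and legs carry entries of $\boldsymbol U$. A vertex carries the cumulant whose order is its degree, legs included.

The operations inside (21) either keep all legs or join two legs into an edge, and the resulting graphs are connected. It remains to take the expectation. The covariance of $\boldsymbol U$ is $\boldsymbol T+\delta\boldsymbol T^2$, and its higher cumulants are those of $\boldsymbol T\boldsymbol X$. The expectation therefore joins legs in pairs or attaches them to new vertices of even degree, and every new vertex of degree two carries $\delta$. This proves (c).

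For $\delta=0$, the leading part of $\Lambda$ comes from one vertex of degree four and equals $-\frac1{12}\sum_k(U_k^4-6T_{kk}U_k^2+3T_{kk}^2)$. To leading order $\boldsymbol U$ is $\mathcal N(\boldsymbol 0,\boldsymbol T)$, so $J=\frac23\sum_{j,k}T_{jk}^4+O(\|\boldsymbol T\|^5)$. Then (19) gives (20). ∎

### C. Vertices of Degree Two

Write $t_k=T_{kk}$. In each $w_G$, group the labelings according to which vertices share a label. By Lemma 4, the Taylor series of $\Phi$ at $\boldsymbol T=\boldsymbol 0$ takes the form
$$
\sum_k\Phi_1(t_k)+\sum_H\ \sum_{k\ \rm injective}c_H\big((t_{k_\nu})_{\nu\in V(H)}\big)\prod_{\{\mu,\nu\}\in E(H)}T_{k_\mu k_\nu}. \tag{22}
$$
Here $H$ runs over the loopless even multigraphs. Each $c_H$ is a formal power series, independent of $K$, whose coefficients are polynomials in $\delta$. We take $c_H$ invariant under the automorphisms of $H$, which determines it uniquely. No convergence is needed. Let $V_2(H)$ be the set of vertices of degree two.

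**Lemma 5.** We have $\Phi_1'(0)=\delta/2$. For small $\delta$, as formal series,
$$
c_H=\tilde c_H\prod_{\nu\in V_2(H)}\Phi_1'(t_\nu),
$$
where $\tilde c_H$ involves only the remaining variables, and each coefficient of $\tilde c_H$ stays bounded as $\delta\to0$.

*Proof:* Let $\boldsymbol\Omega$ be the posterior covariance of $\boldsymbol X$. Regard the mutual information as a function of the SNR matrix $\boldsymbol V-\boldsymbol I$. Its first two derivatives in a direction $\boldsymbol M$ are $\frac12\mathbb E\operatorname{tr}(\boldsymbol\Omega\boldsymbol M)$ and $-\frac12\mathbb E\operatorname{tr}\{(\boldsymbol\Omega\boldsymbol M)^2\}$ [25]. Along a line of direction $\dot{\boldsymbol T}$, the chain rule gives
$$
\dot\Phi=\tfrac12\mathbb E\operatorname{tr}(\boldsymbol B\dot{\boldsymbol T}),\qquad\ddot\Phi=-\tfrac12\mathbb E\operatorname{tr}\{(\boldsymbol B\dot{\boldsymbol T})^2\},\qquad\boldsymbol B=\boldsymbol V\boldsymbol\Omega\boldsymbol V-\boldsymbol V.
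$$
The first formula yields $\Phi_1'(0)=\delta/2$.

Now let $\boldsymbol T$ be block diagonal with blocks $t_\nu$ and $\boldsymbol T'$. Let $\dot{\boldsymbol T}$ consist of an off-diagonal column $\boldsymbol z$ at index $\nu$ and its transpose. Then $\boldsymbol B$ has independent diagonal blocks $B_\nu$ and $\boldsymbol B'$, with $\mathbb EB_\nu=2\Phi_1'(t_\nu)$. Hence
$$\ddot\Phi=-2\Phi_1'(t_\nu)\,\boldsymbol z^{\rm T}(\mathbb E\boldsymbol B')\boldsymbol z,$$
and $\mathbb E\boldsymbol B'$ does not depend on $t_\nu$.

So for each $\nu\in V_2(H)$, the series $c_H$ is $\Phi_1'(t_\nu)$ times a series free of $t_\nu$. By (20), the coefficient of $t^3$ in $\Phi_1'$ is $a=-\frac13+O(\delta)$. Extract the coefficient of $t_\nu^3$ from $c_H$ for each $\nu\in V_2(H)$ in turn, and divide by $a^{|V_2(H)|}$. The result is $\tilde c_H$. ∎

### D. Proof of Theorem 4

We need one estimate on graph sums. Let $0<\epsilon\le1$ and $\mathcal E>0$. Call a matrix $\boldsymbol M$ *admissible* if $\|\boldsymbol M\|\le1$, all its rows and columns have norm at most $\epsilon$, and $\sum_{j,k}M_{jk}^4\le\mathcal E$. Call a vector *small* if its entries are at most $\epsilon$ in absolute value and its squared norm is at most $\epsilon^2\mathcal E$.

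**Lemma 6.** Let $G$ be a loopless even multigraph. Attach an admissible matrix to every edge. Attach to every vertex a vector with entries in $[-1,1]$, which must be small if the degree is two. Then the sum over all labelings of the product of the selected entries has absolute value at most
$$\mathcal E\,\epsilon^{\max\{e(G)-4,\,0\}/5}.$$
If the matrices have zero diagonal, the sum over injective labelings obeys the same bound, up to a factor depending only on $G$.

*Proof:* See Appendix C. ∎

Fix $n\ge5$. From here on, implied constants depend only on $n$, and $\delta$ is small in terms of $n$. Let $\boldsymbol T$ maximize $\Phi$, and put $\epsilon^2=c_0\delta^{1/4}$. By Lemma 3 and $\boldsymbol T^2\preceq\boldsymbol T$, we have $t_k\le\epsilon^2$, and all rows of $\boldsymbol T$ have norm at most $\epsilon$. Both $\boldsymbol T$ and its off-diagonal part have operator norm at most one. Call a quantity *negligible* if it is $O(K\epsilon^{(n-4)/5})$.

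*Step 1: Truncation.* Consider a term $\delta^iw_G(\boldsymbol T)$ of $D_n$ with $e(G)>n$. Move the loops into the vertex vectors and take out one factor $\epsilon$ per loop. Every vertex that now has degree two still carries a factor at most $\epsilon$, from a loop or from $\delta$. Lemma 6 with $\mathcal E=K$ shows that the term is negligible. If $G$ has only one vertex, this is immediate.

By Lemma 4, $\Phi(\boldsymbol T)$ is therefore at most the part of (22) of degree at most $n$, plus a negligible quantity.

Let $\psi$ be the Taylor polynomial of $\Phi_1'$ of degree $n$. For each $H$ with $e(H)\le n$, replace the truncated $c_H$ by $\prod_{\nu\in V_2(H)}\psi(t_\nu)$ times the degree-$n$ truncation of $\tilde c_H$. By Lemma 5, this adds only terms of total degree larger than $n$ in $\boldsymbol T$, with a factor $\delta$ or $t_\nu$ at every vertex of degree two. They are negligible by the same argument, using the injective form of Lemma 6. Replacing the truncated one-vertex terms by the true values $\Phi_1(t_k)$ is also a negligible change. Writing $\Theta_H$ for the resulting contribution of $H$, we obtain
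$$
\Phi(\boldsymbol T)\le\sum_k\Phi_1(t_k)+\sum_{e(H)\le n}\Theta_H+O(K\epsilon^{(n-4)/5}). \tag{23}
$$

*Step 2: The vertex vectors.* Now choose
$$
\mathcal E=\sum_{j\ne k}T_{jk}^4+\sum_k\{\Gamma(\delta)-\Phi_1(t_k)\}+K\epsilon^n. \tag{24}
$$
The off-diagonal part of $\boldsymbol T$ is admissible for this $\mathcal E$.

By smoothness and (20), $\Phi_1''(t)=O(t^2+\delta)$. So $|\Phi_1''|\le\ell$ on $[0,2\epsilon^2]$, where $\ell$ is a constant times $\epsilon^4$. For $t\le\epsilon^2$ we then have $-\ell t\le\Phi_1'(t)\le\delta/2+\ell t$. Hence $t'=t+\Phi_1'(t)/(2\ell)$ lies in $[0,2\epsilon^2]$, and Taylor's formula gives
$$
\Gamma(\delta)\ge\Phi_1(t')\ge\Phi_1(t)+\frac{3}{8\ell}\Phi_1'(t)^2.
$$
Since $\psi(t_k)=\Phi_1'(t_k)+O(\epsilon^{2n+2})$, it follows that $\sum_k\psi(t_k)^2=O(\epsilon^4\mathcal E)$. Also $\psi(t_k)=O(\epsilon^2)$. The vector $(\psi(t_k))_k$ is therefore $O(\epsilon)$ times a small vector.

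*Step 3: Summation.* Expand the truncated $\tilde c_H$ into monomials and apply Lemma 6. If $e(H)>4$, or if $H$ has a vertex of degree two, we obtain $\Theta_H=O(\epsilon^{1/5}\mathcal E)$. The only other graph consists of two vertices joined by four edges. By (20), it contributes $\{-\frac1{12}+O(\epsilon^2)\}\sum_{j\ne k}T_{jk}^4$. Thus (23) and (24) give
$$
\Phi(\boldsymbol T)\le K\Gamma(\delta)-\Big\{\frac1{12}-O(\epsilon^{1/5})\Big\}\mathcal E+O(K\epsilon^{(n-4)/5}).
$$
For small $\delta$ the middle term is negative, and the last term is $O(K\delta^{(n-4)/40})$. Since $n$ is arbitrary, Theorem 4 follows. ∎

## VII. Numerical Example

Take $\rho=10$, where $\beta_{\rm IO}\approx1.983$ [1], and let $\beta=2.25$. We use the standard rounded values $C(1)=0.3368$, $C(2)=0.5001$, $C(4)=0.6327$, and $C(10)=0.6909$. None of the theorems depends on this calculation.

Put $v=1/P(s_\perp)$. By (12) and (14), for every $s\ge0$,
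$$
C(10)=\frac{F_\perp(\rho)}\beta\ge\frac{F_\perp(s_\perp)}\beta\ge\frac{\ln(1+22.5v)}{4.5}-\frac12\ln(1+sv)+C(s).
$$
For fixed $s<10$, the right side first increases and then decreases in $v$, so its minimum on an interval is at an endpoint. It exceeds $0.6915$ on $[0.55,1]$ for $s=1$, on $[0.15,0.55]$ for $s=2$, and on $[0.04,0.15]$ for $s=4$. Hence $v<0.04$, which gives $s_\perp>6.66$.

Next iterate $s_\perp=\varphi_\beta(P(s_\perp))$, using the bound $\xi(s)\le\sqrt{\pi/(2s)}\,e^{-s/2}$ from (1). This gives successively $s_\perp>8$, $9$, $9.4$, and $9.5$.

A butterfly system therefore attains BER below $Q(\sqrt{9.5})\approx1.0\times10^{-3}$ at load $2.25$, about 13% above the IO threshold. By Fano's inequality and the Gaussian-input capacity, no system attains this BER at load $2.34$.

## VIII. Conclusions

For uncoded binary symbols, the IO threshold of random spreading is not the limit of sparse spreading with iterative detection. Coupling that preserves the orthogonality of the rows passes it strictly with finite systems, whenever it is finite. At high SNR, the resulting threshold agrees with the best threshold of any linear system to all orders in $1/\ln\rho$.

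Two questions remain open. We do not know whether the term $c_n\delta^n$ can be removed from (13). We have also given no useful bound on the system size needed to approach the threshold.

## Appendix A: Proof of Theorem 1

The *error* of an estimate is its difference from the true value of the edge. Call an error *regular with precision $a$* if its law is symmetric, its variance tends to $1/a$ as $r\to\infty$, and each of its absolute moments is $O(r^\theta)$ for every $\theta>0$.

We show by induction along the schedule that every error is regular with the precision given by (6). We also show that its law depends only on $r$ and on the position, layer, direction, and iteration. The initial forward errors have these properties. The initial backward estimates are not used, because $\lambda=0$ when $c=0$.

### A. Linear Nodes

Multiplication by $\boldsymbol H_2$ gives the errors $(\varepsilon_1\pm\varepsilon_2)/\sqrt2$. Rule (7) gives
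$$
\frac{(1-\lambda)\varepsilon_1\pm(1+\lambda)\varepsilon_2}{\sqrt2}+\lambda\varepsilon_3,
$$
where $\varepsilon_3$ is the error arriving on the other output edge. A chip node gives $(\boldsymbol I-\boldsymbol A_l^{\rm T}\boldsymbol A_l)\boldsymbol\varepsilon+\boldsymbol A_l^{\rm T}\boldsymbol w$. The matrix $\boldsymbol I-\boldsymbol A_l^{\rm T}\boldsymbol A_l$ has zero diagonal. Its rows are permutations of each other and have squared norm $r/r_l-1$.

At every node, symbol nodes included, an outgoing error thus depends only on the errors arriving on the other edges and on the symbols or noise of that node. An iteration has $4d+2$ steps. By the girth condition, the errors entering a node depend on disjoint subtrees. They are independent of each other and of the node's own variables.

The variances in the three cases therefore tend to the common input variance, to $1/m(a_1,a_2;c)$, and to $1/\varphi_{\beta_l}(p_l^d)$. By symmetry of the input laws, all outputs of a node in a given direction have the same law. The moment bounds follow from the Marcinkiewicz–Zygmund inequality.

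### B. Symbol Nodes

Let $\boldsymbol u=\boldsymbol H_r\boldsymbol b+\boldsymbol\varepsilon$. The entries of $\boldsymbol\varepsilon$ are independent, identically distributed, and regular with precision $s$. Put $\boldsymbol v=\boldsymbol H_r^{\rm T}\boldsymbol u$.

The law of $(v_j-b_j,\,v_k-b_k)$ is the same for all $j\ne k$, and this pair is independent of $\boldsymbol b$. By Lyapunov's theorem it tends to $\mathcal N(\boldsymbol 0,s^{-1}\boldsymbol I)$, and its fourth moments stay bounded. This gives the error probability in the theorem.

For $v=b+Z/\sqrt s$, Gaussian integration by parts in (8) yields $\mathbb Eg'(v)=0$ and $\mathbb E\{g(v)-b\}^2=1/P(s)$. Both $g'$ and $g''$ are bounded. Hence $\bar g=r^{-1}\sum_kg'(v_k)$ is bounded and tends to zero in probability, and $\mathbb E\{g(v_k)-b_k\}^2\to1/P(s)$.

The outgoing errors have a common symmetric law, because $g$ is odd. Indeed, replacing $\varepsilon_e$ by $\varepsilon_{e\oplus a}$ and $b_k$ by $(-1)^{a\cdot k}b_k$ translates their index by $a$. Negating $(\boldsymbol b,\boldsymbol\varepsilon)$ negates them.

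By Taylor's formula, the outgoing error on edge $e$ is
$$
f_e-u_e\bar g+O(u_e^2/\sqrt r),\qquad \boldsymbol f=\boldsymbol H_r\{g(\boldsymbol v)-\boldsymbol b\}.
$$
The last two terms satisfy the moment bounds. Their mean squares, averaged over $e$, tend to zero, because $\|\boldsymbol u\|^2/r$ is bounded in $L^2$ and $\mathbb Eu_e^4=o(r)$. Parseval's identity gives $r^{-1}\mathbb E\|\boldsymbol f\|^2\to1/P(s)$. The common variance therefore tends to $1/P(s)$.

It remains to bound the moments of $f_e$, which has mean zero. We use the following inequality from [28]. If $f$ is a function of independent variables and $f^{(\nu)}$ is obtained by resampling the $\nu$th one, then for $q\ge2$,
$$
\mathbb E|f-\mathbb Ef|^q\le c_q\,\mathbb E\Big\{\sum_\nu(f-f^{(\nu)})^2\Big\}^{q/2}.
$$
Resampling one symbol changes $f_e$ by $O(r^{-1/2})$. The gradient of $f_e$ in $\boldsymbol\varepsilon$ has bounded norm, and its pure second derivatives are $O(r^{-1/2})$. The sum in braces is therefore $O(1+\max_\nu|\varepsilon_\nu-\varepsilon'_\nu|^4)$, where $\boldsymbol\varepsilon'$ is an independent copy. Bounding the maximum by a sum of arbitrarily high powers shows that each of its moments is $O(r^\theta)$ for every $\theta>0$. This completes the induction. ∎

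## Appendix B: Proof of Theorem 5

Let $\rho$ be large. Note that $1/\rho$ is exponentially small in $\beta_{\rm G}$.

### A. Location of the Minimizers

Let $\beta\le\beta_{\rm G}+1$. By (1), the function $1/s-\beta\xi(s)$ is strictly decreasing on $[\rho/2,\rho]$ and crosses $\sigma^2$ there. The crossing point is $s_{\max}$. At $s_\perp$, (10) shows that this function equals $\sigma^2-\eta\xi<\sigma^2$. Hence
$$
s_{\max}>\rho/2,\qquad s_{\rm IO}\ge\rho/2\iff s_{\rm IO}=s_{\max},\qquad s_\perp\ge\rho/2\ \Longrightarrow\ s_\perp>s_{\max}. \tag{25}
$$

From now on $|\beta-\beta_{\rm G}|\le1$. The definition of $\beta_{\rm G}$ gives
$$
\tfrac12\ln(\beta\rho)-\beta\ln2=(\beta_{\rm G}-\beta)\{\ln2+O(\beta_{\rm G}^{-1})\}+O(1/\rho). \tag{26}
$$
For $s\le\beta_{\rm G}$, (26) and the concavity of $C$ give
$$F(s)-\beta\ln2\ge\beta C(1)\min\{s,1\}-\tfrac12\ln(\beta s)-O(1).$$
For $\beta_{\rm G}\le s\le\rho/2$, (1) gives
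$$F(s)-\beta\ln2\ge\tfrac12(\ln2-\tfrac12)-\beta e^{-\beta_{\rm G}/2}.$$
So there is a constant $c\ge2$ such that $F_\perp\ge F>\beta\ln2$ on $(0,\rho/2]$ outside the interior of
$$\mathcal I=[1/(c\beta_{\rm G}),\,c/\beta_{\rm G}].$$
On $[\rho/2,\rho]$, the minima of $F$ and $F_\perp$ both lie in $[\beta\ln2-\beta e^{-\rho/4},\,\beta\ln2)$.

### B. Values of the Minima

Put $t=s/(1+s)$. Formula (20) with $K=1$ gives $C(s)=\frac12\ln(1+s)-t^4/12+O(t^5)$. Thus, on $\mathcal I$,
$$
F_\perp(s)=\frac12\ln(\beta\rho)+\Big\{\frac12\ln\frac1{\beta t}+\frac{\beta-1}2\ln\frac{1-1/\beta}{1-t}\Big\}-\frac{\beta t^4}{12}+O(\beta^{-4}).
$$
The expression in braces vanishes at $t=1/\beta$, as does its derivative, and its second derivative is at least $1/(2t^2)$. On $\mathcal I$ it is therefore at least a positive constant times $(\beta t-1)^2$. It follows that
$$
f(\beta):=\min_{\mathcal I}F_\perp-\beta\ln2=\frac12\ln(\beta\rho)-\beta\ln2-\frac1{12\beta^3}+O(\beta^{-4}). \tag{27}
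$$

By (11), $\min_{\mathcal I}F=\min_{\mathcal I}F_\perp-1/(4\beta)+O(\beta^{-2})$. Compare this with the minimum of $F$ on $[\rho/2,\rho]$, using (26) and (27). Together with (25) and the monotonicity of $s_{\rm IO}$, this gives the formula for $\beta_{\rm IO}$ in (17).

Since $\partial F_\perp/\partial\beta\le C(s)=O(\beta_{\rm G}^{-1})$ on $\mathcal I$, the continuous function $f$ decreases at rate at least $1/2$. By (26) and (27), it has a unique root
$$
\beta_*=\beta_{\rm G}-\frac1{12\beta_{\rm G}^3\ln2}+O(\beta_{\rm G}^{-4}).
$$

### C. Achievability and Converse

If $\beta_{\rm G}-1\le\beta<\beta_*$, then $F_\perp>\beta\ln2$ on $(0,\rho/2]$, so $s_\perp>s_{\max}$ by (25). Theorem 3(a) covers these loads. Smaller loads are below $\beta_{\rm IO}$ and are covered by Theorem 3(b). Hence $\beta_*\le\beta_{\rm BP}^\perp\le\beta_{\rm opt}$.

Conversely, let $\beta_*\le\beta<\min\{\beta_{\rm opt},\beta_{\rm G}+1\}$. Since $f(\beta)\le0$, a minimizer $s$ of $F_\perp$ over $\mathcal I$ is interior and hence stationary. It satisfies $\delta=P(s)-1=O(\beta_{\rm G}^{-1})$.

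By Definition 1 and (25), some system of load at least $\beta$ has BER at most $e^{-\rho/4}$. Fano's inequality gives $I(\boldsymbol b;\boldsymbol y)/K\ge\ln2-O(\rho e^{-\rho/4})$. Comparing this with (15), applied with $n+1$ in place of $n$, we get $f(\beta)\ge-O(\beta_{\rm G}^{-n})$. Thus $\beta\le\beta_*+O(\beta_{\rm G}^{-n})$, and the same bound holds for $\beta_{\rm opt}$. This proves (16) and the remaining formula in (17). ∎

## Appendix C: Proof of Lemma 6

We use the theorem of Nash-Williams and Tutte [29], [30]: a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $h$ parts is crossed by at least $2(h-1)$ edges.

We also use two bounds on the sum, over labelings, of the product of the *squared* edge entries of a graph on $\nu$ vertices.

(i) For a tree with the label of one vertex fixed, the sum is at most $\epsilon^{2(\nu-1)}$. This follows by summing over leaves one at a time.

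(ii) For a tree with one additional non-loop edge, the full sum is at most $\mathcal E\epsilon^{2(\nu-2)}$. Removing the leaves reduces it to the trace of a product of at least two entrywise-squared matrices. Each has operator norm at most $\epsilon^2$, by its row and column sums, and Frobenius norm at most $\sqrt{\mathcal E}$.

We argue by induction on $e(G)$. Every cut of an even multigraph has positive even size.

*No cut of size two.* Every partition into $h\ge2$ parts is crossed by at least $2h$ edges. So $G$ contains two edge-disjoint spanning trees and at least two further edges. Add one of these to each tree. Take absolute values, bound all remaining edge entries by $\epsilon$, and apply the Cauchy–Schwarz inequality with (ii). The sum is at most $\mathcal E\epsilon^{e(G)-4}$, and $e(G)\ge4$.

*A cut of size two.* Let $R$ be a minimal non-empty vertex set with exactly two outgoing edges, and let $e$ be its number of internal edges. Summing over the labels in $R$ produces a matrix $\boldsymbol\Sigma$, indexed by the labels of the inner endpoints of the two outgoing edges. It is diagonal if these endpoints coincide. We claim that
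$$
\|\boldsymbol\Sigma\|\le\alpha,\qquad\|\boldsymbol\Sigma\|_{\rm F}\le\alpha\sqrt{\mathcal E},\qquad\alpha=\epsilon^{(e+2)/5}. \tag{28}
$$

If $R$ is one vertex, then $e=0$, and (28) holds because its vector is small.

Otherwise, by minimality, every non-empty proper subset of $R$ has at least four outgoing edges. A partition of $R$ into $h\ge2$ parts is then crossed by at least $2h-1$ internal edges. So $R$ carries two edge-disjoint spanning trees and at least one further edge, and $e\ge3$. The Cauchy–Schwarz inequality, with (i) for both trees, gives
$$|\boldsymbol x^{\rm T}\boldsymbol\Sigma\boldsymbol z|\le\epsilon^{e}\|\boldsymbol x\|\|\boldsymbol z\|.$$
For a test matrix $\boldsymbol B$, group its entries with the first tree and the further edge with the second. Then (i) and (ii) give
$$|\operatorname{tr}(\boldsymbol B^{\rm T}\boldsymbol\Sigma)|\le\epsilon^{e-2}\sqrt{\mathcal E}\,\|\boldsymbol B\|_{\rm F}.$$
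Since $e-2\ge(e+2)/5$, (28) follows.

Let $\boldsymbol M_1$ and $\boldsymbol M_2$ be the matrices on the outgoing edges, suitably oriented. Replace $R$ and these two edges by one edge carrying $\boldsymbol M=\boldsymbol M_1\boldsymbol\Sigma\boldsymbol M_2/\alpha$. This takes a factor $\alpha$ out of the sum and preserves connectivity and the remaining degrees. By (28), $\boldsymbol M$ is admissible, since $\sum M_{jk}^4\le\|\boldsymbol M\|_{\rm F}^2\le\mathcal E$. Its diagonal is small, because $|M_{kk}|$ is at most $\epsilon/\alpha$ times the norm of the $k$th column of $\boldsymbol\Sigma\boldsymbol M_2$.

If the new edge is a loop, delete it and multiply the vector at its vertex by the diagonal of $\boldsymbol M$. That vector is now small. If the vertex has become isolated, it had degree two before. Its vector is then a product of two small vectors, whose sum is at most $\mathcal E$ in absolute value. In all other cases the induction hypothesis applies. At most $e+2$ edges were lost and the factor $\epsilon^{(e+2)/5}$ was gained, which proves the bound.

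Finally, Möbius inversion writes the injective sum as a fixed integer combination of unrestricted sums over the quotients of $G$. If the matrices have zero diagonal, the quotients with loops contribute nothing. The other quotients are even and have $e(G)$ edges. Their vertices of degree two are unmerged vertices of $G$, so the first part applies to each of them. ∎
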